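\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\dta}{\mathbb{D}}
\newcommand{\N}{^{(N)}}
\newcommand{\Fin}{\mathit{Final}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{Checking Collective Path Properties by Central Limit Approximation:
an Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Markov population model, the probability that a given fraction of the agents satisfies a timed property can be estimated by a Gaussian integral. Bortolussi, Lanciani and Nenzi showed that the error vanishes as the population grows, using a functional central limit theorem. We give a short, self-contained proof that works at a single time. A characteristic function, evaluated along the adjoint of the linearised fluid equation, obeys a scalar linear differential equation up to a vanishing error, and we solve this equation. We assume Lipschitz density dependent rates, vanishing initial fluctuations, and the existence of the Jacobian used by the approximation. If the limit variance is positive, convergence is uniform in the thresholds of the property. If it is zero, convergence holds for thresholds different from the fluid value, and an example shows that it can fail otherwise.
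\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Questions about a large system of interacting agents are often questions about counts. One may ask, for instance, how likely it is that at least a fifth of the nodes of a network catch a worm from a neighbour after a given deadline. The behaviour of one agent can be monitored by a timed automaton, and the question then concerns the number of monitors that have accepted by time $T$. An exact answer requires the transient distribution of a Continuous Time Markov Chain (CTMC) whose size grows like a high power of the population size $N$.

The \emph{Central Limit Approximation} replaces this computation by a system of differential equations that does not depend on $N$, followed by one Gaussian integral. Its justification is the main convergence result of Bortolussi, Lanciani and Nenzi \cite[Theorem~6.1]{bln}: the difference between the exact and the approximate probability tends to zero. This paper gives an elementary proof of that theorem.

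\vspace{3mm}
\noindent\textbf{Related Work.}
The verification method was introduced in \cite{qest} and extended in \cite{bln}. A related treatment of reachability and rewards is in \cite{clmc}. The proof in \cite{bln} applies Kurtz's functional central limit theorem \cite{kurtz71}, \cite[Chapter~11, Theorem~2.3]{ek} to the product of the model with the automaton, inductively over the clock regions. It then handles the $N$-dependent thresholds by Prohorov's theorem and a division into four cases. Most of the work lies in the functional theorem. Its usual proof combines a Poisson representation of the chain, a law of large numbers, an invariance principle and a continuous mapping argument on path space. See \cite{pollett} for a recent proof of this kind with time-dependent rates.

Our tools are classical. Characteristic functions were used for such limits by Kurtz \cite{kurtz71} and by Norman \cite{norman72,norman74}, whose work on processes with small steps is the closest in method. The second moment bound for the rescaled deviation and the first order partial differential equation for the limiting characteristic function both belong to that line of work. The adjoint equation below describes the characteristics of this partial differential equation. Generator estimates and second moments are also combined, for stationary distributions, in \cite{gdv}.

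\vspace{3mm}
\noindent\textbf{Contributions.}
We follow the characteristic function of the \emph{finite} chain along a single characteristic, which reduces the theorem to a scalar linear equation. The assumptions are those needed in \cite{bln}: Lipschitz density dependent rates, vanishing initial fluctuations, and a Jacobian along the fluid trajectory.
\begin{itemize}
\item The proof applies the forward Kolmogorov equation to two functions, a square and an exponential. The only probabilistic limit theorems quoted are those of L\'evy and P\'olya on the real line. No martingale, path space, tightness argument or induction over clock regions is needed.
\item We prove the regularity of the product rates, which is asserted without proof in \cite{bln}. This includes interactions between agents in the same local state, for which these rates are density dependent only in the limit.
\item For positive limit variance, the same argument gives convergence uniformly in the thresholds. For zero variance, it gives convergence for thresholds different from the fluid value. This exception is not mentioned in \cite{bln}, and we show that it cannot be dropped.
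\end{itemize}

\vspace{3mm}
\noindent\textbf{Paper Structure.}
Sections~\ref{sec:models} and~\ref{sec:properties} recall the models and the properties of \cite{bln}, and Section~\ref{sec:approx} sets up the approximating equations. Section~\ref{sec:mc} states the theorem and explains the argument. Section~\ref{sec:conc} concludes. All proofs are given in full in the appendix.

\section{Markov Population Models}
\label{sec:models}

We consider $N$ agents with local states in a finite set $S$. An agent moves by \emph{local transitions} $s\xrightarrow{\alpha}s'$, where $\alpha$ is an action label. The population is described by the vector $y$ of the fractions of agents in each state, a point of the probability simplex over $S$.

\begin{definition}[Population model]
\label{def:model}
A population model is given by a deterministic initial state for each $N$ and by finitely many \emph{global transitions} $\tau$. Each $\tau$ consists of a list
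\[
s_1\xrightarrow{\alpha_1}s_1',\ \ldots,\ s_p\xrightarrow{\alpha_p}s_p'
\]
of local transitions and of a Lipschitz function $f_\tau\geq 0$ on the simplex. In state $y$, it fires at rate $Nf_\tau(y)$. When it fires, $p$ distinct agents in the states $s_1,\ldots,s_p$ are chosen uniformly at random and perform the listed moves. For every $N$, the rate is zero whenever such agents are not available.
\end{definition}

\noindent\textbf{Running Example.}
In the network epidemic of \cite{bln}, a node is susceptible ($\mathsf S$), infected ($\mathsf I$) or patched ($\mathsf R$). An internal infection has the list $\mathsf S\xrightarrow{\mathit{inf}}\mathsf I$, $\mathsf I\xrightarrow{\mathit{inf}}\mathsf I$ and the rate function $\kappa\, y_{\mathsf S}y_{\mathsf I}$. The remaining transitions move one node at a time and have linear rates.

\section{Individual and Collective Properties}
\label{sec:properties}

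An individual property is a deterministic timed automaton $\dta$ with one clock, which is never reset. It has a finite state set $Q$, an initial state $q_0$ and a set $Q_f$ of absorbing final states. Every agent carries a copy of $\dta$. If the agent performs action $\alpha$ from state $s$ at time $t$, its copy moves from $q$ to a state $\delta_t(q,s,\alpha)$. We use only one feature of the clock constraints: $\delta_t$ is piecewise constant in $t$, with finitely many pieces, called \emph{clock regions}.

Fix a horizon $T>0$ and thresholds $a\leq b$, possibly infinite. To check a \emph{collective path property} one needs the probability
\[
P\N_\dta(T)=\bbP\{\text{the fraction of copies in $Q_f$ at time $T$ lies in }[a,b]\}.
\]

\subsection{Synchronisation of the population with the property}

Following \cite[Section~6.1]{bln}, we record the fraction $x_{s,q}$ of agents in each pair $(s,q)\in S\times Q$, together with the accepted fraction $x_\Fin$. These vectors lie in the compact convex set
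\[
\Delta=\Big\{x\geq 0:\ \sum_{s,q}x_{s,q}=1,\quad x_\Fin=\sum_{s\in S,\,q\in Q_f}x_{s,q}\Big\}.
\]
We write $\bar x_s=\sum_q x_{s,q}$, and $\Delta_N$ for the points of $\Delta$ whose coordinates are multiples of $1/N$. The symbol $\unit$ denotes coordinate vectors and $|\cdot|$ the Euclidean norm.

The resulting process $\hat X\N(t)$ is a CTMC on $\Delta_N$. Its transitions are the tuples $r=(\tau,q_1,\ldots,q_p)$, where $q_j$ is the automaton state of the $j$-th participant in $\tau$. Transition $r$ changes the state by $v_r(t)/N$. Here $v_r(t)$ is the vector
\[
\sum_{j=1}^p\big(\unit_{s_j',\,\delta_t(q_j,s_j,\alpha_j)}-\unit_{s_j,q_j}\big),
\]
completed with the number of newly accepted participants in the coordinate $\Fin$. It is constant on each clock region. The rate of $r$ is $N\beta_r\N(x)$, with
\[
\beta_r\N(x)=f_\tau(\bar x)\,\pi_r\N(x).
\]
The factor $\pi_r\N(x)$ is the probability that agents drawn without replacement from the local states $s_1,\ldots,s_p$ have automaton states $q_1,\ldots,q_p$; it is zero if the draw is impossible. This is the ratio of falling factorials in \cite{bln}. Drawing with replacement gives the limit rates
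\[
\beta_r(x)=f_\tau(\bar x)\,\pi_r(x),\qquad
\pi_r(x)=\prod_{j=1}^p\frac{x_{s_j,q_j}}{\bar x_{s_j}},
\]
where $0/0=0$. The two rates coincide if $s_1,\ldots,s_p$ are distinct.

\begin{proposition}
\label{prop:rates}
Each $\beta_r$ is Lipschitz on $\Delta$, and there is a constant $K$ such that $|\beta_r\N(x)-\beta_r(x)|\leq K/N$ for all $r$, all $N$ and all $x\in\Delta_N$.
\end{proposition}

\begin{example}
In the epidemic model, internal infection splits into transitions with $\beta_r(x)=\kappa\,x_{\mathsf S,q_1}x_{\mathsf I,q_2}$. If $\dta$ accepts the nodes whose first internal infection occurs after time $1$, then some update vectors change at $t=1$, while the rates stay the same.
\end{example}

\section{Stochastic Approximations}
\label{sec:approx}

\paragraph{Fluid Approximation}
Let $F_t(x)=\sum_r v_r(t)\beta_r(x)$ be the drift. For $x_0\in\Delta$, the fluid trajectory is the solution of
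\begin{equation}
\label{eq:fluid}
\Phi'(t)=F_t(\Phi(t)),\qquad \Phi(0)=x_0 .
\end{equation}
The drift is Lipschitz in $x$ and preserves the linear constraints defining $\Delta$. Its $(s,q)$ component is nonnegative where $x_{s,q}=0$. Hence the solution exists, is unique and stays in $\Delta$. Throughout, solutions of differential equations are absolutely continuous and the equations hold for almost every $t$. This amounts to solving them on each clock region and carrying the final value over to the next, as in \cite{bln}.

\paragraph{Linear Noise}
Put $Z\N(t)=\sqrt N\,(\hat X\N(t)-\Phi(t))$. We make two assumptions.
\begin{itemize}
\item[(A1)] $Z\N(0)\to0$ as $N\to\infty$.
\item[(A2)] For almost every $t\in[0,T]$, the drift has a Jacobian $J(t)$ at $\Phi(t)$:
\[
F_t(x)=F_t(\Phi(t))+J(t)(x-\Phi(t))+o(|x-\Phi(t)|)\quad\text{as $x\to\Phi(t)$ in $\Delta$}.
\]
\end{itemize}
The covariance of the approximation is the solution of
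\begin{equation}
\label{eq:cov}
C'=JC+CJ^\top+G,\qquad C(0)=0,
\end{equation}
where $G(t)=\sum_r\beta_r(\Phi(t))\,v_r(t)v_r(t)^\top$. Since the drift is Lipschitz, we may take $J$ bounded and measurable.\footnote{Condition (A2) determines $J(t)$ on the space $V$ of directions parallel to $\Delta$. There it is a limit of bounded difference quotients and takes values in $V$. All $v_r(t)$ lie in $V$, so $C$ depends only on this restriction, and we may set $J=0$ on $V^\perp$.}

Both assumptions are present in \cite{bln}. The first is the hypothesis of its Theorem~4.3, because the limit process starts with zero mean and covariance. The second is needed to write down \eqref{eq:cov}, and so to define the approximation at all. It can also be checked on the original model, by the following fact, which the proof of the theorem does not use.

\begin{proposition}
\label{prop:diff}
If every $f_\tau$ is differentiable on the simplex, then \textup{(A2)} holds for every automaton $\dta$ and every $x_0\in\Delta$.
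\end{proposition}

\section{Model Checking Collective Path Properties}
\label{sec:mc}

The algorithm of \cite[Section~6.2]{bln} solves \eqref{eq:fluid} and \eqref{eq:cov} up to time $T$ and reads off
\[
\mu=\Phi_\Fin(T),\qquad \sigma^2=C_{\Fin,\Fin}(T).
\]
It then integrates the Gaussian density with mean $N\mu$ and variance $N\sigma^2$ over $[Na,Nb]$. With $\xi$ a standard normal variable, its output is
\[
\tilde P\N_\dta(T)=\bbP\big\{\mu+\sigma\xi/\sqrt N\in[a,b]\big\}.
\]
The density exists only if $\sigma>0$, so part (i) below contains Theorem~6.1 of \cite{bln}. The last formula also makes sense for $\sigma=0$, and part (ii) treats that case.

\begin{theorem}
\label{th:main}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[\textup{(i)}] If $\sigma>0$, then $\displaystyle\lim_{N\to\infty}\ \sup_{a\leq b}\ \big|P\N_\dta(T)-\tilde P\N_\dta(T)\big|=0$.
\item[\textup{(ii)}] If $\sigma=0$, then $P\N_\dta(T)-\tilde P\N_\dta(T)\to0$ for all fixed $a\leq b$ with $a\neq\mu$ and $b\neq\mu$.
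\end{itemize}
\end{theorem}

The idea of the proof is to observe the fluctuations in a moving direction $w(t)$, which solves $w'=-J^\top w$ and points along the coordinate $\Fin$ at time $T$. This choice cancels the linear part of the drift of $w\cdot Z\N$. What remains is the equation
\[
\varphi'=-\tfrac12\,(w^\top Gw)\,\varphi+o(1)
\qquad\text{for}\qquad \varphi=\bbE\,e^{\ii\,w\cdot Z\N}.
\]
By \eqref{eq:cov}, the coefficient $w^\top Gw$ is the derivative of $w^\top Cw$. The equation can therefore be integrated at once, and it yields exactly the variance computed by the algorithm. The clock regions need no separate treatment, because nothing in this calculation requires coefficients that are continuous in time.

\begin{remark}
\label{rem:degenerate}
The exception in (ii) cannot be removed. Take one transition $s\xrightarrow{\alpha}s'$ with rate function $y_s$, and an automaton that accepts on seeing $\alpha$. Start with one agent in $s$ and $N-1$ agents in $s'$, and let $x_0=\unit_{s',q_0}$. Then (A1) and (A2) hold, $\Phi$ is constant, $G=0$, and $\mu=\sigma=0$. For $a=b=0$ we get $\tilde P\N_\dta(T)=1$, whereas $P\N_\dta(T)=e^{-T}$ for every $N$. On the other hand, when $\sigma=0$ a threshold $a=0$ or $b=1$ can be moved outwards without changing either probability, so it causes no exception by itself.
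\end{remark}

\begin{remark}
For small populations, \cite{bln} proposes to integrate over $[\lceil Na\rceil-\frac12,\lfloor Nb\rfloor+\frac12]$ instead of $[Na,Nb]$. The two intervals contain the same integers. By the uniformity in (i), this corrected estimate is also asymptotically exact when $\sigma>0$.
\end{remark}

\section{Conclusion}
\label{sec:conc}

A collective path property depends on one coordinate of the product chain at one time. Under (A1) and (A2), the limit law of that coordinate follows from a second moment bound and a scalar linear equation, and this is enough to justify the Gaussian estimate of \cite{bln}, apart from the degenerate thresholds of Remark~\ref{rem:degenerate}. The argument does not give convergence of whole trajectories, and we have not addressed explicit error bounds or automata with clock resets.

\appendix

\section{Proofs}
\label{app:proofs}

The letter $K$ denotes constants that may change from line to line but do not depend on $N$, on the state, or on $t\in[0,T]$. We quote two facts about real random variables $Y_N$ and $Y$.
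\begin{itemize}
\item \emph{L\'evy's theorem} \cite[Section~26]{billingsley}. If $\bbE e^{\ii uY_N}\to\bbE e^{\ii uY}$ for every $u\in\bbR$, then $Y_N$ converges in distribution to $Y$.
\item \emph{P\'olya's theorem} \cite{polya}. If $Y_N$ converges in distribution to $Y$ and $Y$ has a continuous distribution function, then the distribution functions converge uniformly. Consequently $\bbP\{Y_N\in I\}\to\bbP\{Y\in I\}$ uniformly over all intervals $I$.
\end{itemize}

\bigskip
\noindent\textbf{Proposition~\ref{prop:rates}.}
Each $\beta_r$ is Lipschitz on $\Delta$, and $|\beta_r\N-\beta_r|\leq K/N$ on $\Delta_N$.

\begin{proof}
Let $m(x)=\min_j\bar x_{s_j}$. The function $f_\tau$ vanishes wherever some $\bar x_{s_j}$ is zero: at rational points by Definition~\ref{def:model}, and elsewhere by continuity. As it is Lipschitz,
\begin{equation}
\label{eq:small}
f_\tau(\bar x)\leq K\,m(x).
\end{equation}
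This factor compensates for the denominators in $\pi_r$.

For $x,y\in\Delta$, write
\[
\beta_r(x)-\beta_r(y)=\big(f_\tau(\bar x)-f_\tau(\bar y)\big)\pi_r(x)+f_\tau(\bar y)\big(\pi_r(x)-\pi_r(y)\big).
\]
The first term is at most $K|x-y|$ in absolute value, and the second vanishes if $m(y)=0$. Otherwise, for $(s,q)=(s_j,q_j)$ and $\theta=x_{s,q}/\bar x_s\in[0,1]$, we have
\[
\Big|\theta-\frac{y_{s,q}}{\bar y_s}\Big|
=\frac{|x_{s,q}-y_{s,q}+\theta(\bar y_s-\bar x_s)|}{\bar y_s}
\leq\frac{K|x-y|}{m(y)}.
\]
All factors of $\pi_r$ lie in $[0,1]$, so $|\pi_r(x)-\pi_r(y)|\leq K|x-y|/m(y)$. By \eqref{eq:small}, $\beta_r$ is Lipschitz.

Now let $x\in\Delta_N$. If $f_\tau(\bar x)=0$, both rates vanish. Otherwise the required agents are available, and a draw without replacement is a draw with replacement conditioned on having no repetition. A repetition has probability at most $p^2/(Nm(x))$, so this number bounds $|\pi_r\N(x)-\pi_r(x)|$. Multiplying by \eqref{eq:small} gives the claim.
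\end{proof}

\bigskip
\noindent\textbf{Theorem~\ref{th:main}.}
Under (A1) and (A2), $P\N_\dta(T)-\tilde P\N_\dta(T)\to0$, uniformly in $a\leq b$ if $\sigma>0$, and for fixed $a,b\neq\mu$ if $\sigma=0$.

\begin{proof}
We omit the argument $t$ and write $X=\hat X\N(t)$, $Z=Z\N(t)$. The drift of $Z$ is
\[
B=\sqrt N\,\Big(\sum_r v_r\beta_r\N(X)-F_t(\Phi)\Big).
\]
By Proposition~\ref{prop:rates},
\begin{equation}
\label{eq:bounds}
\beta_r\N(X)\leq K,\qquad
|\beta_r\N(X)-\beta_r(\Phi)|\leq\frac{K(1+|Z|)}{\sqrt N},\qquad
|B|\leq K(1+|Z|).
\end{equation}
For the two functions $h(t,z)$ used below, $\bbE h(t,Z)$ is a finite sum, over $\Delta_N$, of Lipschitz functions of $t$. The product rule and the forward Kolmogorov equation give, for almost every $t$,
\begin{equation}
\label{eq:forward}
\begin{split}
\frac{d}{dt}\bbE h(t,Z)=\bbE\Big[&\partial_th(t,Z)-\sqrt N\,F_t(\Phi)\cdot\nabla h(t,Z)\\
&+N\sum_r\beta_r\N(X)\big(h(t,Z+v_r/\sqrt N)-h(t,Z)\big)\Big].
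\end{split}
\end{equation}

\medskip
\noindent\emph{Step 1: the square.}
For $h=|z|^2$, equations \eqref{eq:forward} and \eqref{eq:bounds} give
\[
\frac{d}{dt}\bbE|Z|^2=\bbE\Big[2Z\cdot B+\sum_r\beta_r\N(X)|v_r|^2\Big]\leq K\big(1+\bbE|Z|^2\big).
\]
By (A1) and Gronwall's inequality, $\bbE|Z|^2\leq K$ on $[0,T]$, and hence also $\bbE|Z|\leq K$.

It follows that $B$ is asymptotically linear in $Z$. Fix $\eps>0$ and a time $t$ at which (A2) holds. There is $M=M(t,\eps)$ such that, for all $x\in\Delta$,
\[
|F_t(x)-F_t(\Phi)-J(x-\Phi)|\leq\eps|x-\Phi|+M|x-\Phi|^2 .
\]
Indeed, the first term suffices near $\Phi$ by (A2), and the second suffices elsewhere because the left side is bounded. Take $x=X$, multiply by $\sqrt N$ and use Proposition~\ref{prop:rates}:
\[
\bbE|B-JZ|\leq\frac K{\sqrt N}+\eps\,\bbE|Z|+\frac M{\sqrt N}\,\bbE|Z|^2 .
\]
Letting $N\to\infty$ and then $\eps\to0$ shows that $\bbE|B-JZ|\to0$. This quantity is at most $K$ by \eqref{eq:bounds}, so dominated convergence yields
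\begin{equation}
\label{eq:linear}
\int_0^T\bbE|B-JZ|\,dt\longrightarrow0 .
\end{equation}

\medskip
\noindent\emph{Step 2: the exponential.}
Fix $u\in\bbR$, on which constants may now depend. Let $w$ solve
\[
w'=-J^\top w,\qquad w(T)=u\,\unit_\Fin ,
\]
and put $\varphi(t)=\bbE e^{\ii\,w\cdot Z}$. The function $w$ is Lipschitz and independent of $N$. Apply \eqref{eq:forward} to $h=e^{\ii\,w(t)\cdot z}$, using $w'\cdot Z=-w\cdot JZ$ and $|e^{\ii y}-1-\ii y+y^2/2|\leq|y|^3/6$. This gives
\[
\varphi'=\bbE\Big[e^{\ii\,w\cdot Z}\Big(\ii\,w\cdot(B-JZ)-\frac12\sum_r\beta_r\N(X)(w\cdot v_r)^2\Big)\Big]+O(N^{-1/2}),
\]
uniformly in $t$. By \eqref{eq:bounds} and Step~1, replacing $\beta_r\N(X)$ by $\beta_r(\Phi)$ costs a further $O(N^{-1/2})$. Thus
\[
\varphi'=-\tfrac12(w^\top Gw)\,\varphi+\rho_N,\qquad
|\rho_N|\leq K\,\bbE|B-JZ|+K/\sqrt N .
\]
Let $\gamma=w^\top Cw$. By \eqref{eq:cov} and the equation for $w$,
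\[
\gamma'=w^\top Gw,\qquad\gamma(0)=0,\qquad\gamma(T)=u^2\sigma^2 .
\]
So $(e^{\gamma/2}\varphi)'=e^{\gamma/2}\rho_N$, and by \eqref{eq:linear}
\[
e^{u^2\sigma^2/2}\varphi(T)-\varphi(0)=\int_0^Te^{\gamma/2}\rho_N\,dt\longrightarrow0 .
\]
Since $\varphi(0)\to1$ by (A1), we have proved that $\bbE e^{\ii uZ\N_\Fin(T)}\to e^{-u^2\sigma^2/2}$.

\medskip
\noindent\emph{Step 3: the thresholds.}
By L\'evy's theorem, $Z\N_\Fin(T)$ converges in distribution to $\sigma\xi$. With $I_N=[\sqrt N(a-\mu),\sqrt N(b-\mu)]$,
\[
P\N_\dta(T)-\tilde P\N_\dta(T)=\bbP\{Z\N_\Fin(T)\in I_N\}-\bbP\{\sigma\xi\in I_N\}.
\]
If $\sigma>0$, P\'olya's theorem gives (i). If $\sigma=0$, then $Z\N_\Fin(T)\to0$ in probability. For $a,b\neq\mu$ the endpoints of $I_N$ tend to $\pm\infty$, so both probabilities tend to $1$ if $a<\mu<b$ and to $0$ otherwise. This gives (ii).
\end{proof}

\bigskip
\noindent\textbf{Proposition~\ref{prop:diff}.}
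If every $f_\tau$ is differentiable on the simplex, then (A2) holds.

\begin{proof}
We show that $\beta_r$ is differentiable, within $\Delta$, at every $x\in\Delta$. This is clear if all $\bar x_{s_j}$ are positive. Suppose, after reordering, that $\bar x_s=0$ for $s=s_1$. Since $f_\tau$ vanishes on the face of the simplex where coordinate $s$ is zero, there is a constant $c$ with
\[
f_\tau(\bar y)=c\,\bar y_s+o(|\bar y-\bar x|)\qquad\text{as $y\to x$ in $\Delta$}.
\]
If $c=0$, then $0\leq\beta_r(y)\leq f_\tau(\bar y)=o(|y-x|)$, and the derivative of $\beta_r$ is zero.

If $c\neq0$, choose for large $N$ a population state within $O(1/N)$ of $\bar x$ that has exactly one agent in $s$ and none in the other states that are empty in $\bar x$. There $f_\tau=c/N+o(1/N)\neq0$, so the agents required by $\tau$ are available. Hence $\bar x_{s_j}>0$ for every $j\geq2$. The corresponding factors of $\pi_r$ are continuous at $x$, and $x_{s,q_1}=0$, so
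\[
\beta_r(y)=c\,y_{s,q_1}\prod_{j\geq2}\frac{x_{s_j,q_j}}{\bar x_{s_j}}+o(|y-x|).
\]
Thus $\beta_r$ is differentiable at $x$.
\end{proof}

\end{document}
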